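# Annealing Instead of Optimism: Sharp Last-Iterate Guarantees for Safe LLM Alignment via Plain Primal–Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe alignment of large language models usually relies on a Lagrangian method whose classical guarantee covers a mixture of all iterates, although only the last model is deployed. Optimism, dual regularization and augmented Lagrangians have been proposed to close this gap. We show that a step-size schedule is enough. We prove an inequality that bounds the constraint violation and optimality gap of the last policy, for every dual schedule and every policy optimizer, without strong convexity of the dual. With geometric decay, the unmodified method reaches violation $\epsilon$ from $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples, and policy errors do not accumulate. A single-loop version has the same order for gradient-dominated parameterized policies. For small KL coefficients, we prove that no dual update rule can improve the bound by more than a squared $\log\log$ factor. Both bounds extend to finding small gradients in stochastic convex optimization, where the exponent of the logarithm was known to lie between $1$ and $3$. We show that it equals $2$ and that plain stochastic gradient descent attains it.

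## 1 Introduction

Safety requirements in reinforcement learning from human feedback (RLHF) are commonly imposed as constraints on expected rewards (Dai et al., 2024; Huang et al., 2024; Zhang et al., 2025). Training alternates between improving the policy on a Lagrangian and adjusting the multipliers with sampled constraint values. The classical analysis certifies a mixture of the resulting policies. The last policy can be unsafe even when this mixture is safe.

The usual response is to change the algorithm. Li, Ju and Shroff (2026) collect the existing alignment methods into one framework and add optimistic predictions to it. Work on constrained Markov decision processes (MDPs) also uses dual regularization (Ding et al., 2023; Mondal and Aggarwal, 2026) and quadratic penalties (Lu et al., 2026a).

Behind this issue lies a basic optimization problem. The constraint values of the Lagrangian maximizer form the gradient of the dual function. Making the last policy feasible therefore amounts to making a projected gradient small from noisy observations. For an $L$-smooth convex function with initial distance $\Lambda$ and noise variance $\sigma^2$, write $K=\log(L\Lambda/\epsilon)$. To our knowledge, the best bounds on the stochastic part of the complexity are

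$$\Omega(\sigma^2K/\epsilon^2)\qquad\text{and}\qquad O(\sigma^2K^3/\epsilon^2)$$

(Allen-Zhu, 2018; Foster et al., 2019). The upper bound requires solving a sequence of recursively regularized problems. This leads to the question: *how many samples does a safe last iterate require, and must the plain Lagrangian method be modified to achieve that number?*

Our contributions have two parts. First, we show that no modification is needed. The last iterate obeys an explicit bound for every step-size schedule and every policy optimizer (Theorem 3.3). Geometric decay gives $O(K^2/\epsilon^2)$ samples, and so do growing batches with one gradient step per round on a parameterized policy (Corollary 3.4 and Theorem 3.7). The same argument shows that plain stochastic gradient descent (SGD) improves on the $K^3$ bound (Theorem 4.1).

Second, we prove a lower bound of $\Omega(\sigma^2K^2/(\epsilon^2\log^2K))$ for all randomized algorithms, and we realize it on constrained RLHF instances (Theorem 4.2). The exponent of $K$ is therefore exactly $2$. A factor $\log^2K$ remains between our upper and lower bounds.

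## 2 Preliminaries on Constrained RLHF

### 2.1 Constrained RLHF Problem

Prompts $x\sim\mathcal D$ and responses $y$ range over finite sets, whose sizes never enter our upper bounds. Let $R_0$ be the weighted sum of the soft objectives, and let $R_{\mathcal H}(x,y)\in\mathbb R^m$ collect the constrained rewards with their thresholds subtracted. The reference policy $\pi_{\rm ref}$ has full support. KL divergences are averaged over prompts, and all norms are Euclidean. For $\beta>0$, define

$$J(\pi)=\mathbb E_\pi[R_0]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad g(\pi)=\mathbb E_\pi[R_{\mathcal H}],\qquad J^\star=\max\{J(\pi):g(\pi)\ge0\}.$$

We evaluate a policy by

$$\mathrm{Viol}(\pi)=\|[-g(\pi)]_+\|,\qquad \mathrm{Gap}(\pi)=[J^\star-J(\pi)]_+.$$

Positive parts are taken before any expectation over the training run, so safe and unsafe runs cannot cancel.

### 2.2 Lagrangian Method

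Let $\mathcal L(\pi,\lambda)=J(\pi)+\langle\lambda,g(\pi)\rangle$ and $S_\lambda=R_0+\langle\lambda,R_{\mathcal H}\rangle$. The Lagrangian is maximized by $\pi_\lambda\propto\pi_{\rm ref}\,e^{S_\lambda/\beta}$, and its maximum is

$$D(\lambda)=\beta\,\mathbb E_x\log\mathbb E_{y\sim\pi_{\rm ref}}e^{S_\lambda(x,y)/\beta}.$$

The gradient of $D$ is $g(\pi_\lambda)$ and its Hessian is $\beta^{-1}\mathbb E_x\mathrm{Cov}_{\pi_\lambda}(R_{\mathcal H})$. If $\|R_{\mathcal H}\|\le G$, then $D$ is convex, $G$-Lipschitz and $L$-smooth with $L=G^2/\beta$. The *primal error* of a policy is

$$\delta(\pi,\lambda)=D(\lambda)-\mathcal L(\pi,\lambda)=\beta\,\mathrm{KL}(\pi\|\pi_\lambda).$$

It includes both optimization error and parameterization bias.

### 2.3 The Universal Safe RLHF Framework

We use the framework of Li, Ju and Shroff (2026) and allow the dual step to vary.

> **Algorithm 1: Plain primal–dual alignment**
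>
> **Input:** initial policy $\pi_0$, multiplier $\lambda_1=0$, positive steps $h_1,\dots,h_{T-1}$.
>
> **For** $t=1,\dots,T$:
> 1. Primal update: $\pi_t\leftarrow\mathrm{PrimalOracle}(\pi_{t-1},\lambda_t)$.
> 2. Dual update, if $t<T$: $\hat g_t\leftarrow\mathrm{GradEst}(\pi_t)$ and $\lambda_{t+1}\leftarrow[\lambda_t-h_t\hat g_t]_+$.
>
> **Return** $\pi_T$.

The three existing families correspond to three primal oracles.

- *Finite-step methods* take a few optimizer steps from $\pi_{t-1}$ (Dai et al., 2024).
- *Multi-shot methods* approximately maximize $\mathcal L(\cdot,\lambda_t)$ (Zhang et al., 2025).
- *One-shot methods* use $\pi_{\lambda_t}$ itself (Huang et al., 2024).

Let $\mathcal F_t$ be the history up to and including $\pi_t$. Throughout the paper,

$$\delta_t=\mathbb E\,\delta(\pi_t,\lambda_t),\qquad \tau_t=\frac1L+\sum_{s=t}^{T-1}h_s.$$

Thus $\tau_t$ is the total step size that remains at round $t$, plus $1/L$.

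## 3 Annealed Primal–Dual Method

With sampled constraint values, a constant dual step is inadequate even when the primal oracle is exact.

**Example: Failure of a constant step size.** Run $T$ steps of SGD from $0$ on $f(\lambda)=\frac\mu2(\lambda-\Lambda)^2$, with independent additive noise of variance $\sigma^2$ and step $h\in[1/(LT),1/L]$. The final mean squared gradient is

$$\mu^2\Lambda^2(1-h\mu)^{2T}+\frac{\sigma^2h\mu}{2-h\mu}\left(1-(1-h\mu)^{2T}\right).$$

For $\mu=1/(2hT)$ this is at least $\Lambda^2/(4hT)^2$. For $\mu=L$ it is at least $\sigma^2hL/4$. No such $h$ gives a worst-case root mean square rate better than $T^{-1/3}$.

Flat directions call for large steps and sharp directions call for small ones. We show that passing through all the intermediate step sizes handles both, for every convex dual.

### 3.1 Annealing in Distribution Space

Assumption 3.1 requires bounded rewards and a finite optimal multiplier. Such a multiplier exists under Slater's condition, and $\Lambda$ can be any sufficiently large bound. Assumption 3.2 holds with $\sigma_t^2=G^2/b_t$ when $\hat g_t$ averages $R_{\mathcal H}$ over $b_t$ fresh prompt–response pairs. In particular, one pair per round is allowed.

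**Assumption 3.1 (Boundedness).** The function $D$ has a minimizer $\lambda^\star$ on $\mathbb R_+^m$ with $\|\lambda^\star\|\le\Lambda$. Moreover, $\|R_{\mathcal H}\|\le G$ and $|R_0|\le G\Lambda$.

**Assumption 3.2 (Unbiased estimates).** We have $\mathbb E[\hat g_t\mid\mathcal F_t]=g(\pi_t)$ and $\mathbb E\|\hat g_t-g(\pi_t)\|^2\le\sigma_t^2\le G^2$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, run Algorithm 1 with any primal oracle and any deterministic steps. Set*

$$\mathcal E^2=\frac{\Lambda^2}{\tau_1^2}+\sum_{t=1}^{T-1}\frac{h_t^2G^2+h_t\delta_t}{\tau_t^2}+L\delta_T.$$

*Then*

$$\mathbb E\,\mathrm{Viol}(\pi_T)^2\le200\,\mathcal E^2,\qquad \mathbb E\,\mathrm{Gap}(\pi_T)\le160\,\tau_1\mathcal E^2.$$

An error made at round $t$ is discounted by the *square* of the remaining step size. Known last-iterate bounds for function values discount it by the first power (Appendix A). The theorem makes no assumption on reward covariances, strict complementarity or the policy class.

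For $h_t\propto(T-t)^a$ with a tuned constant and exact primal updates, the bound gives violation $O(T^{-(a+1)/(2a+3)})$. This is $T^{-1/3}$ for constant steps and $T^{-2/5}$ for linear decay. Geometric decay reaches the exponent $1/2$.

**Corollary 3.4.** *Under Assumptions 3.1 and 3.2, let $\epsilon\le G$, $K=\log(L\Lambda/\epsilon)\ge2$ and $\rho\in(0,1]$. Choose*

$$T-1\ge\frac{G^2K^2}{\rho\epsilon^2},\qquad\gamma=\frac K{T-1},\qquad h_t=\frac{1-e^{-\gamma}}L\,e^{\gamma(T-t)}.$$

*Then $\tau_1=\Lambda/\epsilon$, and the following hold.*

1. *If $\delta_t\le\bar\delta$ for all $t$, then $\mathcal E^2\le2\epsilon^2+2L\bar\delta$. Here one may take $\rho=1$.*
2. *Suppose $\pi_0=\pi_{\rm ref}$ and each primal update is the single proximal step*
$$\pi_t=\arg\max_\pi\{\mathcal L(\pi,\lambda_t)-\eta\,\mathrm{KL}(\pi\|\pi_{t-1})\},\qquad\rho=\frac\beta{\beta+\eta}.$$
*Then $\mathcal E^2\le26\epsilon^2$.*

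With $\eta=\beta$, the last policy has violation $O(\epsilon)$ and gap $O(\Lambda\epsilon)$ after $O(G^2K^2/\epsilon^2)$ single-sample dual updates. The KL coefficient enters only through the logarithm $K$. The floor $L\bar\delta$ has the order of the squared shift in $g$ that a single primal error can cause (Lemma B.1), so primal errors do not accumulate.

**Remark 3.5 (Relationship to the linear rate stated for optimism).** Theorem 3.4 of Li, Ju and Shroff (2026) states, for exact constraint values, a linear rate that depends only on $\beta$, $m$ and the reward bound. That statement needs further assumptions. Take $R_0\equiv1$, one constraint with constant reward $\xi\in(0,1)$, and initial multiplier $1$. The policy stays at $\pi_{\rm ref}$ and $\lambda^\star=0$. Their suggested step gives the multipliers $[1-t\xi/6]_+$, which converge arbitrarily slowly as $\xi\to0$. The proof fails in their Lemma B.4, where an inequality is multiplied by the negative number $1-1/\delta$. We use none of their convergence results.

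### 3.2 Annealing in Parameter Space

For a parameterized policy, the primal update is also noisy. We now keep the step sizes constant and anneal the noise by increasing the batch size. The optimizer only has to remove a fixed fraction of the current primal error.

**Assumption 3.6 (Partial primal progress).** There are $\rho\in(0,1]$ and $e_t\ge0$ such that, for $t\ge2$,

$$\delta_t\le(1-\rho)\,\mathbb E\,\delta(\pi_{t-1},\lambda_t)+\rho e_t.$$

**Theorem 3.7.** *Under Assumptions 3.1, 3.2 and 3.6, let $h_t=h=\rho^2/(128L)$ and set*

$$\widetilde{\mathcal E}^2=\frac{\Lambda^2+\delta_1/L}{\tau_1^2}+\sum_{t=1}^{T-1}\frac{h^2\sigma_t^2}{\tau_t^2}+\sum_{t=2}^T\frac{he_t}{\tau_t^2}.$$

*For an absolute constant $C$,*

$$\mathbb E\,\mathrm{Viol}(\pi_T)^2\le C\widetilde{\mathcal E}^2/\rho,\qquad\mathbb E\,\mathrm{Gap}(\pi_T)\le C\tau_1\widetilde{\mathcal E}^2/\rho.$$

*Suppose also that $\delta_1\le L\Lambda^2$, that $K=\log(L\Lambda/\epsilon)\ge2$, and that batches of size $b_t$ give $\sigma_t^2=G^2/b_t$ and $e_t=\epsilon_{\rm bias}+V/b_t$. Choose*

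$$T=\left\lceil\frac\Lambda{h\epsilon}\right\rceil,\qquad b_t=\left\lceil\frac{(hG^2+V)K}{\epsilon^2\tau_t}\right\rceil.$$

*Then $\widetilde{\mathcal E}^2\le4\epsilon^2+2L\epsilon_{\rm bias}$, $\tau_1\le2\Lambda/\epsilon$, and $\sum_tb_t\le T+2(G^2+V/h)K^2/\epsilon^2$.*

Without noise or bias, the violation and gap of the last iterate are both $O(1/T)$. With noise, the sample complexity is $O(\epsilon^{-2}\log^2(1/\epsilon))$ for fixed $\beta$. The method has no inner loop, and the proof does not use strong duality within the parameterized class.

**Remark 3.8 (One policy-gradient step suffices).** Suppose that $\theta\mapsto\mathcal L(\pi_\theta,\lambda)$ is $L_\theta$-smooth and that, for some $0<\mu_\theta\le L_\theta$,

$$\delta(\pi_\theta,\lambda)\le\frac{\|\nabla_\theta\mathcal L\|^2}{2\mu_\theta}+\epsilon_{\rm bias}.\tag{1}$$

A step of size $1/L_\theta$ along an unbiased gradient with variance $V_0/b_t$ increases $\mathcal L$ in expectation by at least $(\|\nabla_\theta\mathcal L\|^2-V_0/b_t)/(2L_\theta)$. This gives Assumption 3.6 with $\rho=\mu_\theta/L_\theta$ and $V=V_0/(2\mu_\theta)$.

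Condition (1) follows from the usual assumptions for general parameterizations. Let the score $\psi=\nabla_\theta\log\pi_\theta$ have norm at most $B$, let the Fisher matrix satisfy $F\succeq\mu_FI$, and put $\omega=F^{-1}\nabla_\theta\mathcal L$. Let $A$ be the regularized advantage, which is $\beta\log(\pi_\lambda/\pi_\theta)$ centered under $\pi_\theta$. Assume the transfer bound $\mathbb E_{\pi_\lambda}[A-\langle\omega,\psi\rangle]\le\epsilon_{\rm bias}$. With $k=\mathrm{KL}(\pi_\lambda\|\pi_\theta)$, Pinsker's inequality gives

$$\beta k+\delta(\pi_\theta,\lambda)=\mathbb E_{\pi_\lambda}A\le B\|\omega\|\sqrt{2k}+\epsilon_{\rm bias}\le\beta k+\frac{B^2\|\omega\|^2}{2\beta}+\epsilon_{\rm bias}.$$

Hence (1) holds with $\mu_\theta=\beta\mu_F^2/B^2$, or any smaller positive value.

**Remark 3.9 (Capped multipliers).** The constants in Remark 3.8 may be uniform only for bounded $\lambda$. Suppose $g(\bar\pi)\ge\xi\mathbf 1$ with $\xi>0$. One may then project onto $\{\lambda\ge0:\|\lambda\|\le\lambda_{\max}\}$ for any positive $\lambda_{\max}\ge2(J^\star-J(\bar\pi))/\xi$. All the bounds remain valid with $\mathrm{Viol}$ replaced by $\frac\xi{2G}\mathrm{Viol}$ (Lemma B.5).

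## 4 Optimality of Annealing

We now consider the underlying optimization problem. An *$(L,\Lambda,\sigma)$-instance* consists of a convex $L$-smooth function $f$ on a Euclidean space, with a minimizer of norm at most $\Lambda$, and a stochastic gradient oracle. Each query uses fresh randomness and returns an unbiased gradient with variance at most $\sigma^2$. As before, $K=\log(L\Lambda/\epsilon)\ge2$.

**Theorem 4.1.** *On every $(L,\Lambda,\sigma)$-instance, SGD from $\lambda_1=0$ with deterministic steps $0<h_t\le1/(2L)$ satisfies*

$$\mathbb E\|\nabla f(\lambda_T)\|^2\le\frac{11\Lambda^2}{\tau_1^2}+22\sigma^2\sum_{t<T}\frac{h_t^2}{\tau_t^2}.$$

*A constant phase followed by geometric decay gives $\mathbb E\|\nabla f(\lambda_T)\|^2\le\epsilon^2$ with*

$$T=O\!\left(\frac{L\Lambda}\epsilon+\frac{\sigma^2K^2}{\epsilon^2}\right).$$

For the RLHF lower bound, a *dual rule* is any randomized procedure that chooses multipliers adaptively, observes only $\mathrm{GradEst}(\pi_\lambda)$ at those multipliers, and returns $\pi_{\hat\lambda}$ for a final multiplier $\hat\lambda$. This covers optimistic, momentum, proportional–integral and regularized dual updates, each equipped with an exact primal oracle.

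**Theorem 4.2.** *There are absolute constants $c,K_0>0$ with the following property. Suppose $K\ge K_0$, $\sigma^2\ge128\epsilon^2\log K$, and*

$$N\le c\,\frac{\sigma^2}{\epsilon^2}\cdot\frac{K^2}{\log^2K}.$$

1. *For every randomized algorithm making at most $N$ queries, there is an $(L,\Lambda,\sigma)$-instance on which its output has gradient norm greater than $\epsilon$ with probability at least $1/2$.*
2. *Let $\sigma=G$, $L=G^2/\beta$ and $\beta\le\epsilon\Lambda$. For every dual rule making at most $N$ queries, there are an RLHF instance and an estimator satisfying Assumptions 3.1 and 3.2 such that $\mathrm{Viol}(\pi_{\hat\lambda})>\epsilon$ with probability at least $1/2$.*

For fixed $L,\Lambda,\sigma>0$ and $\epsilon\to0$, the dimension-free complexity of finding a small gradient is therefore

$$\frac{\sigma^2}{\epsilon^2}\left(\log\frac1\epsilon\right)^{2+o(1)},$$

and the last iterate of SGD attains this expression. The term $L\Lambda/\epsilon$ is not accelerated, but it is dominated once $\epsilon\le\sigma^2/(L\Lambda)$.

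Part 2 shows that Corollary 3.4 is optimal among dual rules up to $\log^2K$ when $\beta\le\epsilon\Lambda$. The worst case is taken over the number of constraints and over unbiased estimators. The bound does not apply to procedures that inspect the reward models directly.

## 5 Conclusion

Annealing gives the plain Lagrangian method a last-iterate guarantee that no other dual rule can substantially improve under noisy constraint estimates. The same analysis determines the exponent of the logarithm in the complexity of finding small gradients of convex functions. Our upper bounds hold in expectation and use a schedule chosen for a known horizon. Removing the factor $\log^2K$ and obtaining high-probability versions remain open.

## A Related Works

**Constrained Alignment for LLMs.** Algorithm 1 and its three instantiations come from Li, Ju and Shroff (2026). Elenter et al. (2024) and Zhang et al. (2025) bound the infeasibility of Lagrangian maximizers in a parameterized class using curvature conditions on the dual. Theorem 3.3 treats the last stochastic iterate and requires no lower bound on that curvature. Viewing an approximate maximizer as an inexact first-order oracle follows Devolder et al. (2014).

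**Last-Iterate Methods for Constrained MDPs.** Ding et al. (2023) analyze regularized and optimistic methods. Mondal and Aggarwal (2026) obtain $\widetilde O(\epsilon^{-4})$ samples for complete parameterizations, under assumptions like those in Remark 3.8. Lu et al. (2026a,b) study augmented and regularized Lagrangians. These works address unregularized MDP objectives, so their rates are not directly comparable with Theorem 3.7, whose constants depend polynomially on $1/\beta$.

**Small Gradients and Step-Size Schedules.** The closest results to Section 4 are those of Allen-Zhu (2018) and Foster et al. (2019). Davis and Drusvyatskiy (2018) extend recursive regularization to nonsmooth problems. Drori and Shamir (2020) prove lower bounds for SGD with standard schedules. Last-iterate bounds for function values are due to Shamir and Zhang (2013), Jain et al. (2019), Zamani and Glineur (2023), and Defazio et al. (2023). Ge et al. (2019) analyze geometric decay for least squares.

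From Shamir and Zhang we borrow the idea of applying a regret inequality to every suffix of the run. Our new ingredient is a comparator halfway between the start of the suffix and its predicted endpoint. Our lower bound uses random directions and rarely revealing oracles, as in Arjevani et al. (2023), with a new convex hard function.

## B Useful Lemmas

**Lemma B.1.** *For every $\pi$, the function $\delta(\pi,\cdot)$ is $2G$-Lipschitz, and*

$$\|\nabla D(\lambda)-g(\pi)\|^2\le2L\delta(\pi,\lambda),\qquad\sqrt{\delta(\pi,\lambda')}\le\sqrt{\delta(\pi,\lambda)}+\sqrt{L/2}\,\|\lambda'-\lambda\|.$$

*Proof.* The function is nonnegative on $\mathbb R^m$ and $L$-smooth. Its gradient is $\nabla D-g(\pi)$, which has norm at most $2G$. A gradient step of size $1/L$ decreases it by at least $\|\nabla D(\lambda)-g(\pi)\|^2/(2L)$, which proves the first inequality. Substituting this into the smoothness inequality and completing the square proves the second. ∎

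The next lemma is the main step in all our upper bounds.

**Lemma B.2 (Midpoint comparison).** *Let $\mathcal C$ be a closed convex set containing $0$. Let $f$ be convex and $L$-smooth, with a minimizer $\lambda^\star$ over $\mathcal C$ of norm at most $\Lambda$. Let $\lambda_1=0,\lambda_2,\dots,\lambda_T\in\mathcal C$ be adapted and square integrable. Suppose there are real numbers $\chi_t$, of either sign, such that*

$$\mathbb E\left[\|\lambda_{t+1}-\nu\|^2+2h_t\big(f(\lambda_{t+1})-f(\nu)\big)\right]\le\mathbb E\|\lambda_t-\nu\|^2+\chi_t\tag{2}$$

*for every $t<T$ and every square-integrable $\mathcal F_t$-measurable $\nu\in\mathcal C$. Define*

$$\lambda^+=\arg\min_{\lambda\in\mathcal C}\left\{f(\lambda)+\tfrac L2\|\lambda-\lambda_T\|^2\right\},\qquad v=L(\lambda_T-\lambda^+).$$

*Define weights by $w_T=L^2$ and $w_{t+1}=(1+2h_t/\tau_{t+1})w_t$. Then*

$$\mathbb E\|v\|^2\le w_1\Lambda^2+\sum_{t<T}w_t\chi_t,\qquad\mathbb E\|\lambda^+-\lambda^\star\|^2\le\Lambda^2+\sum_{t<T}\chi_t.$$

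*Proof.* For the analysis only, append $\lambda_{T+1}=\lambda^+$ and $h_T=1/L$. Strong convexity of the proximal objective gives (2) for $t=T$, with $\chi_T=-\mathbb E\|v\|^2/L^2$. Now $\tau_s=\sum_{t=s}^Th_t$. Put

$$a_t=\mathbb Ef(\lambda_t)-\mathbb Ef(\lambda^+),\qquad I_s=\sum_{t=s}^Th_ta_{t+1},\qquad X_s=\sum_{t=s}^T\chi_t.$$

Sum (2) over all $t$ with $\nu=\lambda^\star$. This proves the second claim. Since $f(\lambda^+)\ge f(\lambda^\star)$, it also gives

$$2I_1\le\Lambda^2+X_1.\tag{3}$$

Next fix $s$ and choose

$$\nu=\tfrac12\left(\lambda_s+\mathbb E[\lambda^+\mid\mathcal F_s]\right).$$

This point lies in $\mathcal C$ and is $\mathcal F_s$-measurable. Jensen's inequality gives both

$$\mathbb E\|\lambda^+-\nu\|^2\ge\mathbb E\|\lambda_s-\nu\|^2\qquad\text{and}\qquad\mathbb Ef(\nu)\le\tfrac12\mathbb Ef(\lambda_s)+\tfrac12\mathbb Ef(\lambda^+).$$

When we sum (2) over $t=s,\dots,T$, the distance terms can therefore be dropped, leaving

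$$2I_s\le\tau_sa_s+X_s.$$

For $s\ge2$, multiply this by $2w_{s-1}h_{s-1}/\tau_s=w_s-w_{s-1}$ and use $h_{s-1}a_s=I_{s-1}-I_s$. The result is

$$2w_sI_s\le2w_{s-1}I_{s-1}+(w_s-w_{s-1})X_s.$$

Sum over $s=2,\dots,T$. Since $I_T=0$, inequality (3) gives

$$0\le w_1\Lambda^2+w_1X_1+\sum_{s=2}^T(w_s-w_{s-1})X_s=w_1\Lambda^2+\sum_{t=1}^Tw_t\chi_t.$$

The last term of the sum is $-\mathbb E\|v\|^2$. ∎

**Lemma B.3.** *Suppose that $\sum_{t<T}(h_t/\tau_t)^2\le1/4$, or that $h_t\le1/(2L)$ for all $t<T$. Then $w_t\le e/\tau_t^2$ for all $t$.*

*Proof.* Put $r_t=h_t/\tau_{t+1}$. We have $w_T\tau_T^2=1$ and

$$\frac{w_t\tau_t^2}{w_{t+1}\tau_{t+1}^2}=\frac{(1+r_t)^2}{1+2r_t}\le e^{r_t^2}.$$

It suffices to show $\sum r_t^2\le1$. In the first case $\tau_{t+1}\ge\tau_t/2$, so $r_t\le2h_t/\tau_t$. In the second case $\tau_t\le\frac32\tau_{t+1}$, so $r_t^2\le\frac3{4L}(\tau_{t+1}^{-1}-\tau_t^{-1})$, and the sum telescopes. ∎

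**Lemma B.4 (One dual step).** *Let $d_t=\mathbb E\|\lambda_{t+1}-\lambda_t\|^2$. Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies (2) with $f=D$ and*

$$\chi_t=2h_t\delta_t+9h_t^2G^2.\tag{4}$$

*If $h_t\le1/(8L)$, it also satisfies (2) with*

$$\chi_t=4h_t\delta_t+2h_t^2\sigma_t^2-d_t/4.\tag{5}$$

*Here $\mathcal C$ is the orthant or the capped set of Remark 3.9.*

*Proof.* Write $\Delta=\lambda_{t+1}-\lambda_t$ and $\zeta=\hat g_t-g(\pi_t)$. Optimality of the projection gives

$$\|\lambda_{t+1}-\nu\|^2+2h_t\langle\hat g_t,\lambda_{t+1}-\nu\rangle\le\|\lambda_t-\nu\|^2-\|\Delta\|^2.\tag{6}$$

Since $\mathcal L(\pi_t,\cdot)$ is affine and lies below $D$,

$$\langle g(\pi_t),\lambda_{t+1}-\nu\rangle\ge D(\lambda_{t+1})-D(\nu)-\delta(\pi_t,\lambda_{t+1}).$$

Also $\mathbb E\langle\zeta,\lambda_t-\nu\rangle=0$. Hence (2) holds for any $\chi_t$ that is at least

$$\mathbb E\left[2h_t\delta(\pi_t,\lambda_{t+1})+2h_t\|\zeta\|\|\Delta\|-\|\Delta\|^2\right].$$

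For (4), use $\delta(\pi_t,\lambda_{t+1})\le\delta(\pi_t,\lambda_t)+2G\|\Delta\|$ and maximize over $\|\Delta\|$. This leaves $2h_t\delta_t+h_t^2\mathbb E(2G+\|\zeta\|)^2$, and $\mathbb E(2G+\|\zeta\|)^2\le9G^2$.

For (5), use $\delta(\pi_t,\lambda_{t+1})\le2\delta(\pi_t,\lambda_t)+L\|\Delta\|^2$ from Lemma B.1, together with $2h_t\|\zeta\|\|\Delta\|\le2h_t^2\|\zeta\|^2+\|\Delta\|^2/2$. ∎

**Lemma B.5 (From the multiplier to the policy).** *Take $f=D$ in Lemma B.2 and put $r=2\|v\|+\sqrt{2L\delta(\pi_T,\lambda_T)}$. On the orthant,*

$$\|v\|\le G,\qquad\mathrm{Viol}(\pi_T)\le r,\qquad\mathrm{Gap}(\pi_T)\le\|\lambda^+\|r+\frac{r^2}{2L}.$$

*On the capped set, the same bounds hold except that $\mathrm{Viol}(\pi_T)\le2Gr/\xi$.*

*Proof.* Optimality of $\lambda^+$ means that

$$\langle\nabla D(\lambda^+)-v,\nu-\lambda^+\rangle\ge0\qquad\text{for all }\nu\in\mathcal C.\tag{7}$$

Taking $\nu=\lambda_T$ gives $\|v\|\le G$. Increasing one coordinate of $\lambda^+$ gives $\nabla D(\lambda^+)\ge v$ coordinatewise. By smoothness and Lemma B.1, $\|g(\pi_T)-\nabla D(\lambda^+)\|\le r-\|v\|$. This proves the violation bound.

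Taking $\nu=0$ in (7) then gives $\langle\lambda^+,g(\pi_T)\rangle\le\|\lambda^+\|r$. By weak duality and Lemma B.1,

$$J^\star\le D(\lambda^+)=J(\pi_T)+\langle\lambda^+,g(\pi_T)\rangle+\delta(\pi_T,\lambda^+)\le J(\pi_T)+\|\lambda^+\|r+\frac{r^2}{2L}.$$

In the capped case, $D(\lambda)\ge J(\bar\pi)+\xi\|\lambda\|$ for $\lambda\ge0$, and $D(\lambda^\star)=J^\star$. Thus $\lambda^\star\in\mathcal C$. Only the violation bound changes, and only if $\|\lambda^+\|=\lambda_{\max}$. In that event, convexity and (7) give

$$\xi\lambda_{\max}/2\le D(\lambda^+)-D(\lambda^\star)\le2\lambda_{\max}\|v\|.$$

Hence $\mathrm{Viol}(\pi_T)\le G\le2Gr/\xi$. Otherwise $\mathrm{Viol}(\pi_T)\le r\le2Gr/\xi$, since $\xi\le G$. ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

### C.1 The General Bound

Apply Lemma B.2 with (4). If $\sum_{t<T}(h_t/\tau_t)^2\le1/4$, Lemma B.3 gives

$$\mathbb E\|v\|^2\le9e(\mathcal E^2-L\delta_T).$$

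Otherwise $\mathcal E^2-L\delta_T\ge G^2/4$, and the same bound follows from $\|v\|\le G$. Therefore

$$\mathbb Er^2\le8\mathbb E\|v\|^2+4L\delta_T\le200\,\mathcal E^2.$$

The second claim of Lemma B.2 gives $\mathbb E\|\lambda^+-\lambda^\star\|^2\le9\tau_1^2\mathcal E^2$. Since $\Lambda\le\tau_1\mathcal E$, we get $\mathbb E\|\lambda^+\|^2\le16\tau_1^2\mathcal E^2$. Lemma B.5 now gives the violation bound. With Cauchy–Schwarz and $1/L\le\tau_1$, it also gives

$$\mathbb E\,\mathrm{Gap}(\pi_T)\le(4\sqrt{200}+100)\,\tau_1\mathcal E^2\le160\,\tau_1\mathcal E^2.\qquad∎$$

### C.2 Geometric Decay

The schedule has $\tau_t=e^{\gamma(T-t)}/L$, $h_t\le\gamma\tau_t$ and $\gamma\le\rho\epsilon^2/(G^2K)\le\rho/2$. Hence

$$\frac{\Lambda^2}{\tau_1^2}=\epsilon^2,\qquad\sum_{t<T}\frac{h_t^2G^2}{\tau_t^2}\le G^2\gamma K\le\epsilon^2.$$

For every schedule,

$$\sum_{t<T}\frac{h_t}{\tau_t^2}\le\frac1{\tau_T}=L,\qquad\sum_{t<T}\frac{h_t}{\tau_t}\le\log(L\tau_1),\tag{8}$$

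by comparison with integrals. This proves part 1.

For part 2, the update is $\pi_t\propto\pi_{t-1}^{1-\rho}\pi_{\lambda_t}^\rho$. Let $o_t$ be the largest range, over prompts, of the function $y\mapsto\beta\log(\pi_t/\pi_{\lambda_t})$. Then $\delta(\pi_t,\lambda_t)\le o_t$, and

$$o_1\le2(1-\rho)G\Lambda,\qquad o_{t+1}\le(1-\rho)\left(o_t+2G\|\lambda_{t+1}-\lambda_t\|\right).$$

For $s<t$ we have $\mathbb E\|\lambda_{s+1}-\lambda_s\|\le2Gh_s\le2G\gamma\tau_te^{\gamma(t-s)}$. Unrolling the recursion and using $\sum_{k\ge1}e^{-\rho k/2}\le2/\rho$ gives

$$\frac{\delta_t}{\tau_t}\le2G\epsilon\,e^{-\rho t/2}+\frac{8G^2\gamma}\rho.$$

It follows that

$$\sum_{t<T}\frac{h_t\delta_t}{\tau_t^2}\le\frac{4G\epsilon\gamma}\rho+\frac{8G^2\gamma K}\rho\le12\epsilon^2,\qquad L\delta_T\le\frac{4G\epsilon}{\rho T}+8\epsilon^2\le12\epsilon^2.$$

Adding the four contributions gives $\mathcal E^2\le26\epsilon^2$. ∎

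## D Proof of Theorem 3.7

Assumption 3.6, Lemma B.1 and the inequality $(a+b)^2\le(1+\rho/2)a^2+(1+2/\rho)b^2$ give

$$\delta_{t+1}\le(1-\rho/2)\delta_t+\frac L\rho d_t+\rho e_{t+1}.$$

Since $w_{t+1}/w_t\le1+2hL\le1+\rho/4$,

$$w_{t+1}\delta_{t+1}\le(1-\rho/4)w_t\delta_t+\frac{2L}\rho w_td_t+\rho w_{t+1}e_{t+1}.$$

Sum over $t<T$ and multiply by $16h/\rho=\rho/(8L)$. The coefficient of $\sum w_td_t$ becomes $1/4$, so it cancels the negative term in (5). With that choice of $\chi_t$,

$$\frac\rho{8L}w_T\delta_T+\sum_{t<T}w_t\chi_t\le\frac{w_1\delta_1}{8L}+2h^2\sum_{t<T}w_t\sigma_t^2+16h\sum_{t=2}^Tw_te_t.\tag{9}$$

Lemmas B.2 and B.3 now give $\mathbb E\|v\|^2+\rho L\delta_T/8\le16e\widetilde{\mathcal E}^2$. Hence $\mathbb Er^2\le512e\widetilde{\mathcal E}^2/\rho$.

The derivation of (9) also works with all weights equal to $1$. This gives $\mathbb E\|\lambda^+-\lambda^\star\|^2\le16\tau_1^2\widetilde{\mathcal E}^2$. Lemma B.5 and Cauchy–Schwarz prove both bounds.

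For the stated horizon, $\Lambda/\epsilon\le\tau_1\le2\Lambda/\epsilon$. By (8), $\sum_{t\le T}h/\tau_t\le2K$ and $\sum_{t\le T}h/\tau_t^2\le2L$. The first term of $\widetilde{\mathcal E}^2$ is at most $2\epsilon^2$, and the bias contributes at most $2L\epsilon_{\rm bias}$. The noise contributes at most

$$\sum_{t\le T}\frac{h(hG^2+V)}{b_t\tau_t^2}\le\frac{\epsilon^2}K\sum_{t\le T}\frac h{\tau_t}\le2\epsilon^2.$$

The bound on $\sum_t h/\tau_t$ also gives the bound on $\sum_tb_t$. ∎

## E Proof of Theorem 4.1

Take $\mathcal C$ to be the whole space. Convexity and smoothness give

$$\langle\nabla f(\lambda_t),\lambda_{t+1}-\nu\rangle\ge f(\lambda_{t+1})-f(\nu)-\tfrac L2\|\lambda_{t+1}-\lambda_t\|^2.$$

Insert this in (6) and bound the noise as in the proof of (5). Since $h_tL\le1/2$, inequality (2) holds with $\chi_t=2h_t^2\sigma^2$. Here $v=\nabla f(\lambda^+)$, so $\|\nabla f(\lambda_T)\|\le2\|v\|$. Lemmas B.2 and B.3 give the first claim, because $4e<11$.

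Let $\gamma=\min\{1,\epsilon^2/(\sigma^2K)\}$. Construct the schedule backwards from $\tau_T=1/L$ by

$$h_t=\min\{1/(2L),\gamma\tau_{t+1}\},$$

and stop as soon as $\tau_1\ge\Lambda/\epsilon$. Each backward step either adds $1/(2L)$ to $\tau$ or multiplies it by $1+\gamma$. Thus $T=O(L\Lambda/\epsilon+K/\gamma)$. By (8),

$$\sum_{t<T}h_t^2/\tau_t^2\le\gamma\log(L\tau_1)\le2\gamma K.$$

The mean squared gradient is at most $55\epsilon^2$. Rescaling $\epsilon$ finishes the proof. ∎

## F Proof of Theorem 4.2

We construct a function with $n$ hidden directions and smoothness only $O(e^{\sqrt n})$. Its gradient is large until the last direction is found. At every query, the undiscovered directions carry total weight $O(\log n)$ in the gradient, which allows noise to conceal them.

### F.1 The Hard Function

Fix $n\ge16$ and set $\mu_0=e^{-\sqrt n}$ and $\ell=1+2\log n$. For $p=(p_0,\dots,p_n)$, write $P_i=p_1+\dots+p_i$. Define

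$$\mathcal P=\{p\ge0:\|p\|\le1\},\qquad\Psi(p)=\sum_{i=1}^ne^{-P_i}+\frac{\mu_0}2\|p\|^2,\qquad H(s)=\max_{p\in\mathcal P}\{\langle p,s\rangle-\Psi(p)\}.$$

The function $H$ is convex and coordinatewise nondecreasing. Its gradient is the unique maximizer $p(s)$. By the Karush–Kuhn–Tucker conditions, this maximizer is characterized by a number $\mu\ge\mu_0$, equal to $\mu_0$ if $\|p\|<1$, such that

$$\mu p_0=[s_0]_+,\qquad\mu p_j=\Big[s_j+\sum_{i\ge j}e^{-P_i}\Big]_+\quad(1\le j\le n).\tag{10}$$

**Lemma F.1.**

1. *Suppose $0\le k<n$ and $s_j=0$ for all $j>k$. Then $p=p(s)$ satisfies $\|p\|=1$, $p_{k+1}\ge\dots\ge p_n$, and $\sum_{j>k}p_j\le\ell$.*
2. *For all $s,s'$, we have $\|p(s)-p(s')\|\le\|s-s'\|/\bar\mu$, where $\bar\mu=\max\{\mu_0,\min(s_0,s_0')\}$.*

*Proof.* Cauchy–Schwarz gives $P_n\le\sqrt n$. If $\|p\|<1$, then (10) gives $p_n=e^{-P_n}/\mu_0\ge1$, a contradiction. Monotonicity of the tail is immediate from (10).

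We also have $\mu\ge\mu p_{k+1}\ge e^{-P_{k+1}}$, and $\mu p_j\le ne^{-P_j}$ for $j>k$. Consequently,

$$e^{P_j}-e^{P_{j-1}}\le p_je^{P_j}\le ne^{P_{k+1}}.$$

Summing over $j\ge k+2$ gives $e^{P_n}\le n^2e^{P_{k+1}}$. Thus $P_n-P_k\le1+2\log n$.

For part 2, (10) shows that both multipliers are at least $\bar\mu$. Both maximizers therefore satisfy the optimality conditions with $\mu_0$ replaced by $\bar\mu$. That problem is $\bar\mu$-strongly concave, so its maximizer is $1/\bar\mu$-Lipschitz in $s$. ∎

Split $\mathbb R^{nd}$ into $n$ blocks of size $d$. Let $u_j$ be supported on block $j$, with independent uniform entries $\pm d^{-1/2}$. These vectors are independent and orthonormal. Define

$$s(z)=\left(\|z\|-n^2,\langle u_1,z\rangle,\dots,\langle u_n,z\rangle\right),\qquad f_U(z)=H(s(z)).$$

Then $f_U$ is convex. Put $\hat z=z/\max\{\|z\|,n^2\}$ and $p=p(s(z))$. Since $p_0=0$ when $\|z\|\le n^2$,

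$$\nabla f_U(z)=p_0\hat z+\sum_{j=1}^np_ju_j.\tag{11}$$

The map $s(\cdot)$ is $\sqrt2$-Lipschitz, and (11) is $\sqrt2$-Lipschitz in $p$. On $\{\|z\|\ge a\}$, the map $z\mapsto\hat z$ is $1/\max\{a,n^2\}$-Lipschitz. Lemma F.1 therefore gives

$$\|\nabla f_U(z)-\nabla f_U(z')\|\le\frac{3\|z-z'\|}{\max\{\mu_0,a-n^2\}}\qquad\text{whenever }\|z\|,\|z'\|\ge a.\tag{12}$$

In particular, $f_U$ is $3/\mu_0$-smooth. At $z^\star=-n\sum_ju_j$, the vector $p=0$ satisfies (10). Hence $z^\star$ is a minimizer, $f_U(z^\star)=-n$, and $\|z^\star\|\le n^2$.

### F.2 The Oracle

**Lemma F.2.** *Let $q\in(0,1]$, $N\le n/(8q\ell)$, $\alpha=\mu_0/(4n^4)$ and $d=\lceil2\alpha^{-2}\log(8n(N+1))\rceil$. For each $U=(u_1,\dots,u_n)$, let $\phi_U$ be differentiable with $\|\nabla\phi_U-\nabla f_U\|\le1/(2n)$ everywhere. There is an unbiased oracle for $\nabla\phi_U$, with variance at most $4\ell/q$, such that every algorithm making at most $N$ queries outputs a point with $\|\nabla\phi_U\|\ge3/4$ with probability at least $1/2$. The probability includes the choice of $U$.*

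*Proof.* For a point $z$, let $k=k(z)$ be the largest $j$ with $|\langle u_j,z\rangle|>\alpha\|z\|$, or $0$ if there is none. Obtain $\tilde s$ from $s(z)$ by setting all coordinates after $k$ to zero. Let $\tilde p=p(\tilde s)$, and let $\tilde g$ be (11) with $\tilde p$ in place of $p$.

We have $\|z\|\le(2n^2/\mu_0)\max\{\mu_0,s_0\}$. Lemma F.1 then gives

$$\|p-\tilde p\|\le\frac{2n^{5/2}\alpha}{\mu_0}\le\frac1{8n},\qquad\|\nabla\phi_U(z)-\tilde g\|\le\frac1n.$$

*Large gradients.* Suppose $k(z)<n$. Then $\|\tilde p\|=1$, so $\|p\|^2\ge1-1/n$. Comparing $p$ with $(p_0,0,\dots,0)$ in the definition of $H$ gives $\sum_{j\ge1}p_js_j\ge-n$. By (11),

$$\|\nabla f_U(z)\|^2=\|p\|^2+\frac{2p_0\sum_{j\ge1}p_js_j}{\max\{\|z\|,n^2\}}\ge1-\frac3n.$$

Thus $\|\nabla\phi_U(z)\|\ge3/4$.

*The estimator.* Draw $\omega$ uniformly from $[0,1]$ and return

$$\tilde p_0\hat z+\sum_{1\le j\le k}\tilde p_ju_j+\frac1q\sum_{j>k}\mathbf 1\{\omega\le q\tilde p_j\}\,u_j+\frac nq\,\mathbf 1\{\omega\le q/n\}\left(\nabla\phi_U(z)-\tilde g\right).$$

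Its mean is $\nabla\phi_U(z)$. The two random terms have second moments at most $\ell/q$ and $1/(nq)$, so the variance is at most $4\ell/q$.

*Slow discovery.* Run the algorithm against a simulator that reads $u_1,u_2,\dots$ in order and only when needed. Let $\kappa_t$ be the number of vectors read after $t$ queries, with $\kappa_0=0$. At query $z_t$, the simulator computes $k$ using only the indices $j\le\kappa_{t-1}$. It then computes $\tilde p$ and evaluates the estimator above.

By Lemma F.1, the indices $j>k$ with $\omega\le q\tilde p_j$ form an initial segment of the tail, of expected length at most $q\ell$. The last term requires all the vectors, but it is present only with probability $q/n$. Therefore

$$\mathbb E\kappa_N\le N(q\ell+q)\le n/4,\qquad\mathbb P(\kappa_N=n)\le1/4.$$

Treat the output as query $z_{N+1}$. Conditional on the simulated history, the unread vectors keep their original independent laws. Hoeffding's inequality and a union bound show that the event

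$$\{\text{there are }t\le N+1\text{ and }j>\kappa_{t-1}\text{ with }|\langle u_j,z_t\rangle|>\alpha\|z_t\|\}$$

has probability at most $2n(N+1)e^{-\alpha^2d/2}\le1/4$. Outside this event, the simulated run equals the true run and $k(z_{N+1})\le\kappa_N$. So $k(z_{N+1})<n$ with probability at least $1/2$. ∎

### F.3 Proof of Part 1

Take $n=\lfloor K^2/49\rfloor$, so that $\ell\le4\log K$. Set $\phi_U=f_U$, $b=\Lambda/(2n^2)$ and

$$f(\lambda)=2\epsilon b\,f_U(\lambda/b),\qquad q=32\epsilon^2\ell/\sigma^2\le1.$$

The function $f$ has a minimizer of norm at most $\Lambda$. For $K\ge K_0$, its smoothness constant is at most

$$12\epsilon n^2e^{\sqrt n}/\Lambda\le\epsilon e^K/\Lambda=L.$$

Multiplying the oracle of Lemma F.2 by $2\epsilon$ gives an oracle for $f$ with variance at most $\sigma^2$. The output has $\|\nabla f\|\ge3\epsilon/2$ with probability at least $1/2$ whenever

$$N\le\frac{n\sigma^2}{256\epsilon^2\ell^2}.$$

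This threshold has the claimed order. Averaging over $U$ yields a fixed instance with the same failure probability. ∎

### F.4 Proof of Part 2

Keep $n,b,q$ as above. We first approximate $f_U$ by a log-partition function. The function $f_U$ is the maximum of $\langle a,z\rangle+c$ over the pairs

$$(a,c)=\Big(p_0\upsilon+\sum_{j\ge1}p_ju_j,\;-p_0n^2-\Psi(p)\Big),\qquad p\in\mathcal P,\quad\|\upsilon\|\le1.$$

These pairs satisfy $\|a\|\le\sqrt2$ and $|c|\le2n^2$. Put

$$M=12n^2/\mu_0,\qquad\vartheta=1/(2nM),\qquad\zeta=\vartheta/(12n).$$

Choose a $\zeta$-net $\mathcal Y$ inside the set of pairs, with $\log|\mathcal Y|\le(nd+1)\log(9n^2/\zeta)$. Define

$$\beta'=\frac{2\beta}{Gb},\qquad\phi_U(z)=\beta'\log\frac1{|\mathcal Y|}\sum_{(a,c)\in\mathcal Y}e^{(\langle a,z\rangle+c)/\beta'}.$$

The assumption $\beta\le\epsilon\Lambda$ gives $G/\epsilon\le e^{K/2}\le G\Lambda/\beta$. Thus $\log(N+1)=O(K)$ and $\beta'\le4n^2e^{-K/2}$. On the other hand,

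$$\zeta^{-1}\log|\mathcal Y|\le K^{O(1)}e^{3\sqrt n}\le K^{O(1)}e^{3K/7}.$$

For $K\ge K_0$, it follows that $\beta'\log|\mathcal Y|\le\zeta$, and hence

$$0\le f_U(z)-\phi_U(z)\le\zeta(\|z\|+2).\tag{13}$$

*Gradients.* Let $\varrho=\max\{\|z\|,4n^2\}$. By (12), $f_U$ is $M/\varrho$-smooth on the ball of radius $\varrho/2$ about $z$. For $\|z'\|=\vartheta\varrho$, convexity of $\phi_U$ and (13) give

$$\langle\nabla\phi_U(z)-\nabla f_U(z),z'\rangle\le\frac M{2\varrho}\|z'\|^2+3\zeta\varrho.$$

Therefore $\|\nabla\phi_U-\nabla f_U\|\le M\vartheta/2+3\zeta/\vartheta=1/(2n)$, and Lemma F.2 applies.

*Minimizer.* Choosing $p=(1,0,\dots,0)$ gives $f_U(z)\ge\|z\|-n^2-n-1$. Together with (13) and $\phi_U(z^\star)\le-n$, this shows that $\phi_U$ has a minimizer $\bar z$ with $\|\bar z\|\le2n^2$.

*The RLHF instance.* Use two prompts, the response set $\mathcal Y$, and a uniform reference policy. The first prompt has probability $4\epsilon/G$ and rewards

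$$R_0=\frac{Gb}2c,\qquad R_{\mathcal H}=\frac G2(a,-a).$$

All rewards at the second prompt are zero. For $\lambda=(\lambda',\lambda'')$ and $z=(\lambda'-\lambda'')/b$,

$$D(\lambda)=2\epsilon b\,\phi_U(z),\qquad g(\pi_\lambda)=2\epsilon\big(\nabla\phi_U(z),-\nabla\phi_U(z)\big).$$

It follows that $\mathrm{Viol}(\pi_\lambda)=2\epsilon\|\nabla\phi_U(z)\|$. The multiplier $\lambda^\star=b([\bar z]_+,[-\bar z]_+)$ minimizes $D$, has norm at most $\Lambda$, and induces a feasible policy. Also $\|R_{\mathcal H}\|\le G$ and $|R_0|\le G\Lambda$, so Assumption 3.1 holds.

Let GradEst return $2\epsilon(\hat g,-\hat g)$, where $\hat g$ is the oracle of Lemma F.2. It is unbiased, with variance at most $32\epsilon^2\ell/q=G^2$. Every dual rule induces an algorithm for that oracle. Lemma F.2 gives $\mathrm{Viol}(\pi_{\hat\lambda})\ge3\epsilon/2$ with probability at least $1/2$, and averaging over $U$ fixes the instance. ∎
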